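# How Many Arms to Play? The Minimax Pull Regret of Scaling Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Scaling Multi-Armed Bandit of Fouché, Komiyama and Böhm, a player must learn the largest number $L^*$ of arms whose average mean exceeds a threshold $\eta$. The pull regret adds up her errors on this number over $T$ rounds. We study its minimax value for $K$ static Bernoulli arms, with $K$ large and $\eta\in[1/4,3/4]$.

Suppose that $L^*$ is of order $L$, and that the efficiency gap is at least $\Delta$, where $\Delta\le 1/(80L)$. For long enough horizons, the minimax pull regret is $(1+K/L^2)/\Delta^2$, up to powers of $\log(KT)$. If moreover $L\ge\sqrt K\log^2K$ and $T$ is polynomial in $K$, we determine it up to a constant factor:
$$\frac{\log^2(eK/L)}{\Delta^2\log K}.$$
We also obtain the corresponding gap-free rates. One algorithm attains all these rates without knowing the gap and without any separation between the arms. It inflates the confidence widths of UCB by random heavy-tailed factors, which lets it count the good arms before it can identify them.

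## KEYWORDS

Bandit Algorithms; Pull Regret; Minimax Lower Bounds; Functional Estimation

## 1 INTRODUCTION

### 1.1 Motivation

A multiple-play bandit algorithm is told how many arms to play. In the Scaling Multi-Armed Bandit (S-MAB) [4], it must also learn this number: it should play as many arms as possible while their average mean stays above a threshold.

The guarantee stated in [4, Theorem 4.3] is a pull regret of $C\log T$, with a constant $C$ that depends on the instance. Its derivation charges $K^2$ for each round in which the played set is not exactly a set of top arms. The constant is therefore large when arms are numerous or have similar means. Both are to be expected in the application behind the model.

**Example 1 (A Large Plant).** *In correlation monitoring, each pair of sensors is an arm. A plant with 1000 sensors has about half a million arms, many of them nearly interchangeable. The operator needs to know how many pairs are worth monitoring, long before she can rank them.*

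We ask how small the pull regret can be, as a function of all parameters of the problem. There are three obstacles.

**C1: Few Observations.** A player with small pull regret sees only about $L^*$ arms per round, and cannot observe any arm twice in a round.

**C2: Selection Bias.** The played set is worse than the best set of the same size. Its efficiency thus points to a value below $L^*$.

**C3: Non-Smoothness.** $L^*$ depends on sums of largest means, which are not differentiable where arms are tied.

### 1.2 Contributions

**We prove lower bounds on the pull regret of every algorithm** (Theorem 4.1). They hold for large $K$ and $\eta\in[1/4,3/4]$, and they change regime near $L^*=\sqrt K$.

**We give an algorithm that matches them** (Theorem 4.2 and Corollary 4.3). The match is up to logarithmic factors in general. It is up to constants when $L\ge\sqrt K\log^2K$ and the horizon is polynomial in $K$ and not too short.

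**We separate "how many" from "which"** (Theorem 4.4). Up to logarithms, the gap-free pull regret is governed by $(\sqrt K+L)\sqrt T$, whereas the standard regret is governed by $\sqrt{KLT}$. Given an upper bound $L$ on $L^*$, our algorithm attains both rates at once.

## 2 RELATED WORK

The S-MAB, the pull regret and the scaling policy KL-S are due to [4]. The follow-up [6] studies the standard regret in changing environments. We know of no earlier minimax analysis of the pull regret. For a fixed number of plays, the asymptotically optimal standard regret is known [1, 7], and the gap-free order $\sqrt{KLT}$ is familiar from semi-bandits [9]. Our bounds on the standard regret adapt the usual arguments.

The closest statistical work estimates non-smooth functionals by approximation, and proves lower bounds by matching moments [2, 12]. We use both ideas. Collier, Comminges and Tsybakov [3] estimate the $\ell_1$-norm of an $L$-sparse vector in $\mathbb R^K$ under unit Gaussian noise. They find an elbow at $L=\sqrt K$, above which the error is of order $L/\sqrt{\log(1+L^2/K)}$. In their model, all coordinates are observed and the irrelevant ones are zero. Here, observations are rationed, and the irrelevant arms lie anywhere below an unknown level. This changes the rate: for $L=K^\alpha$ with $1/2<\alpha<1$, our corresponding quantity is $L\sqrt{\log K}$.

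Wang et al. [15] estimate quantiles and trimmed means of an infinite reservoir of arms under regularity assumptions. They count samples, with no limit per arm and no regret. Kong, Valiant and Brunskill [8] show that, in certain linear contextual bandits, estimating the optimal value is easier than learning a good policy.

Our algorithm borrows three further ideas: treating arms unequally in an index policy [10], randomized telescoping sums [13] (see [5] for multilevel estimation of risk measures), and the variational formula for tail averages [14]. The main new steps are the water-level inequality (Lemma 4.7), the use of random widths as sampling weights, and a one-sided moment construction (Lemma 4.5).

## 3 SCALING WITH MANY ARMS

### 3.1 Problem Definition

There are $K$ independent Bernoulli arms. For the analysis, we label them so that $\mu_1\ge\dots\ge\mu_K$. Ties are allowed. In round $t\le T$, the player picks a set $I(t)$ of $L_t\ge1$ arms and observes the reward of each. She knows $T$ and the threshold $\eta\in(0,1)$.

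Let $F(j)=\sum_{i\le j}(\mu_i-\eta)$, and let $L^*$ be the largest $j$ with $F(j)>0$. We assume $1\le L^*<K$. As in [4],
$$\mathrm{PReg}(T)=\sum_{t\le T}|L_t-L^*|,\qquad \mathrm{Reg}(T)=\sum_{t\le T}\Big(\sum_{i\le L_t}\mu_i-\sum_{i\in I(t)}\mu_i\Big).$$
The *gap* and the *margin* of an instance are
$$\Delta=\min\Big\{\frac{F(L^*)}{L^*},\ \frac{-F(L^*+1)}{L^*+1}\Big\},\qquad \gamma=\eta-\mu_{L^*+1}.$$
The gap is the distance from $\eta$ to the nearest average of top arms, as described in [4, Section 4.1]. Since $\gamma=F(L^*)-F(L^*+1)$, we have $\gamma>0$ and
$$(2L^*+1)\Delta\le\gamma\le1.\tag{1}$$
In particular, the gap is always $O(1/L^*)$.

### 3.2 Scaling UCB with Random Widths (S-RUCB)

For every $\tau$, we have $L^*(\eta-\tau)\le\sum_i(\mu_i-\tau)_+$. At $\tau=\mu_{L^*+1}$, this inequality fails if $L^*$ is replaced by any $j>L^*+1$, and also for $j=L^*+1$ if $\Delta>0$. Our algorithm estimates the right-hand side and discards the values of $j$ that violate the inequality.

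It works in blocks and forgets all observations between blocks. A block with parameters $(\ell,n)$ plays $\ell$ arms per round for $4n$ rounds. Set
$$\Lambda=10\log(2KT),\quad \kappa=\lceil\log_2K\rceil,\quad h=\lceil\kappa/3\rceil,\quad r(m)=\sqrt{\frac{\Lambda}{m+1}},\quad B=\sqrt{\frac{K\Lambda^3}{n}}.$$
Let $\Gamma$ be the set of non-negative multiples of $1/(KT)$. Write $[x]_u$ for $x$ clipped to $[-u,u]$.

Each arm has two reward lists, $X_i$ and $X_i'$. Let $\hat\mu_i(m)$ be the average of the first $m$ entries of $X_i$, with $\hat\mu_i(0)=0$. Define
$$U_{i,k}(m)=\min_{0\le m'\le m}\{\hat\mu_i(m')+2^{1+k/2}r(m')\},\qquad \underline\mu_i(m)=\max_{0\le m'\le m}\{\hat\mu_i(m')-r(m')\}.$$

**Algorithm 1: S-RUCB**

**Require:** $\eta$, $T$, and an integer $L$ with $L^*\le L\le K$. The choice $L=K$ is always allowed.

Set $\ell=L$ and $n=\lceil\Lambda\rceil$. Repeat until round $T$:

1. Empty the lists. Draw independent levels $k_i\in\{0,\dots,\kappa\}$ with $\Pr[k_i\ge k]=2^{-k}$ for $0\le k\le\kappa$.
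2. Perform $2n$ steps. In each step, choose the $\ell$ arms with the largest indices $U_{i,k_i}(N_i)$, where $N_i$ is the current length of $X_i$. Play this set twice. Append the first rewards to the lists $X_i$ and the second rewards to the lists $X'_i$.
3. Replace $\ell$ by the largest $j\le\ell$ that passes test (4) below, or by 1 if none does. Double $n$.

**The estimators.** The *water level* $w$ is the smallest index of an arm chosen in step $n$, rounded up to $\Gamma$. For $\tau\in[0,1]$, let
$$m_{i,k}=\min\big(\{m:U_{i,k}(m)\le w\}\cup\{n\}\big),\qquad Y_{i,k}=\big(\underline\mu_i(m_{i,k})-\tau\big)_+.$$
Both are non-decreasing in $k$. Indices never increase, so in the last $n$ steps every arm with index above $w$ is chosen. Hence arm $i$ ends with at least $m_{i,k_i}$ entries in each list, and $Y_{i,k}$ is observed for all $k\le k_i$. The first estimator of $(\mu_i-\tau)_+$, which addresses **C1** and **C2**, is
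$$Z_i=Y_{i,0}+\Big[\sum_{k=1}^{k_i}2^k(Y_{i,k}-Y_{i,k-1})\Big]_B.\tag{2}$$

The second estimator addresses **C3**. It gives the sharp logarithm when $L^*$ is close to $K$. Put
$$\nu=n/8,\qquad \Omega=\sqrt{\nu\log(K)/3},\qquad s=\log(eK/\ell),\qquad b=2s/\Omega.$$
Draw independent variables $J_i\sim\mathrm{Poisson}(\nu)$. Let $\bar X'_i$ be the average of the first $n$ entries of $X'_i$. With $\mathrm i=\sqrt{-1}$, define
$$\chi_i(\omega)=e^{-\mathrm i\omega b}\prod_{u\le J_i}\Big(1+\frac{\mathrm i\omega(X'_{i,u}-\tau)}{\nu}\Big),$$
$$g_i=\frac{\bar X'_i-\tau-b}{2}+\frac1{\pi\Omega}+\frac1\pi\int_0^\Omega\frac{1-e^{-s\omega^2/\Omega^2}\,\mathrm{Re}\,\chi_i(\omega)}{\omega^2}\,d\omega,$$
except that $g_i=0$ if $J_i>n$. Let $V_i=g_i$ if $m_{i,h}=n$, and $V_i=Y_{i,h}$ otherwise. Then $V_i$ is observed whenever $k_i\ge h$, and we set
$$Z'_i=Y_{i,0}+\big[2^h\mathbf 1(k_i\ge h)(V_i-Y_{i,0})\big]_{K^{1/3}B}.\tag{3}$$

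**The test.** For a large absolute constant $C_0$, let
$$\varepsilon_1=C_0\Lambda B,\qquad \varepsilon_2=C_0\big(\ell s/\Omega+K^{1/3}\Lambda B\big).$$
An integer $j\ge1$ passes if, for all $\tau\in\Gamma\cap[0,1]$,
$$j(\eta-\tau)\le\min\Big\{\sum_iZ_i+2j\,r(n)+\varepsilon_1,\ \ \sum_iZ'_i+\varepsilon_2\Big\}.\tag{4}$$

## 4 THEORETICAL ANALYSIS

Section 4.2 states the results, and Sections 4.3 and 4.4 prove the two main theorems. The remaining proofs are in Section 6. The standard inequalities we use are listed in Section 7.

### 4.1 Preliminaries

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. $K_0$ is a large absolute constant. Define
$$\varphi(x)=\frac{x\log(eK/x)}{\sqrt{\log K}},\qquad \rho=\sqrt K+\varphi(L).$$
The function $\varphi$ is increasing on $(0,K]$. Among the instances with $L/16\le L^*<L$, let $\mathcal G(L,\Delta)$ contain those with gap at least $\Delta$, and let $\mathcal M(L,\gamma)$ contain those with margin at least $\gamma$. In the lower bounds, the algorithm may be randomized and may know the class.

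### 4.2 Regret Bounds

**Theorem 4.1.** (Lower Bound) *Let $K\ge K_0$, $16\le L\le K$ and $\eta\in[1/4,3/4]$. Every algorithm satisfies the following.*

*(a) If $0<\Delta\le1/(80L)$ and $T\ge\rho^2/(L\Delta)^2$, then*
$$\sup_{\mathcal G(L,\Delta)}\mathbb E[\mathrm{PReg}(T)]\gtrsim\frac{\rho^2}{(L\Delta)^2}\asymp\frac1{\Delta^2}\Big(\frac K{L^2}+\frac{\log^2(eK/L)}{\log K}\Big).$$

*(b) If $0<\gamma\le1/20$ and $\gamma^2T\ge\log K$, then*
$$\sup_{\mathcal M(L,\gamma)}\mathbb E[\mathrm{PReg}(T)]\gtrsim\min\Big\{LT,\ T+\frac{\rho\sqrt T}{\gamma}\Big\}.$$

The term $T$ in (b) reflects that, without a gap, two consecutive values of $L^*$ cannot be told apart.

**Theorem 4.2.** (Upper Bound) *Run S-RUCB with $L^*\le L\le K$ on any instance with gap $\Delta\ge0$ and margin $\gamma$. Let*
$$\psi=\sqrt K\Lambda^{5/2}+\min\big\{L^*\sqrt\Lambda,\ \varphi(L^*)+K^{5/6}\Lambda^{5/2}\big\},\qquad T_\Delta=\min\Big\{T,\frac{\psi^2}{(L^*\Delta)^2}\Big\},$$
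*with $T_\Delta=T$ if $\Delta=0$. Then*
$$\mathbb E[\mathrm{PReg}(T)]\lesssim L\min\{T,\Lambda/\gamma^2\}+T_\Delta+\frac{\psi\sqrt{T_\Delta}}{\gamma},\tag{5}$$
$$\mathbb E[\mathrm{Reg}(T)]\lesssim\Lambda^{3/2}\Big(K\,\mathbb E\sum_{t\le T}L_t\Big)^{1/2}\le\Lambda^{3/2}\sqrt{KLT}.\tag{6}$$
*In particular, if $\Delta>0$, then even with the input $L=K$,*
$$\mathbb E[\mathrm{PReg}(T)]\lesssim\frac{\psi^2}{(L^*\Delta)^2}\lesssim\frac1{\Delta^2}\Big(\Lambda+\frac{K\Lambda^5}{(L^*)^2}\Big).\tag{7}$$

Thus, once $L^*\ge\sqrt K\Lambda^2$, the pull regret is $O(\log(KT)/\Delta^2)$, however close the arms are to each other.

**Corollary 4.3.** (Minimax Pull Regret) *Under their respective assumptions, bounds (a) and (b) of Theorem 4.1 are tight within factors $O(\Lambda^5)$ and $O(\Lambda^{5/2})$. Suppose in addition that $L\ge\sqrt K\log^2K$ and $T\le K^A$, and in case (b) that $\gamma^2T\ge\log^3K$. Then, with infima over all algorithms and constants depending only on $A$,*
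$$\inf\sup_{\mathcal G(L,\Delta)}\mathbb E[\mathrm{PReg}(T)]\asymp\frac{\log^2(eK/L)}{\Delta^2\log K},$$
$$\inf\sup_{\mathcal M(L,\gamma)}\mathbb E[\mathrm{PReg}(T)]\asymp T+\frac{L\log(eK/L)}{\gamma}\sqrt{\frac T{\log K}}.$$

*Proof.* The first claim follows from (5) and (7), since $\psi\lesssim\Lambda^{5/2}\rho$, $\min\{T,\Lambda/\gamma^2\}\le\sqrt{T\Lambda}/\gamma$, and S-RUCB has $\mathrm{PReg}(T)\le LT$.

For the second claim, let constants depend on $A$, so that $\Lambda\asymp\log K$. Then $\sqrt K\Lambda^{5/2}\lesssim\varphi(\sqrt K\log^2K)\le\varphi(L)$. If $L^*\le K^{0.9}$, then $L^*\sqrt\Lambda\lesssim\varphi(L^*)$. Otherwise $K^{5/6}\Lambda^{5/2}\lesssim\varphi(L^*)$. Hence $\psi\lesssim\varphi(L)\asymp\rho$. Finally, $\gamma^2T\ge\log^3K$ gives $L\Lambda/\gamma^2\lesssim\varphi(L)\sqrt T/\gamma\lesssim LT$. □

Playing all arms has no standard regret, so a lower bound on the standard regret must be conditional.

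**Theorem 4.4.** (Standard Regret) *Let $16\le L\le K$, $\eta\in[1/4,3/4]$ and $0<\gamma\le1/20$. For every algorithm, some instance in $\mathcal M(L,\gamma)$ with all means at least $\eta-2\gamma$ satisfies*
$$\mathbb E[\mathrm{PReg}(T)]\gtrsim LT\qquad\text{or}\qquad\mathbb E[\mathrm{Reg}(T)]\gtrsim\min\{\gamma LT,\sqrt{KLT}\}.$$

For $\gamma^2T\ge K/L$, bound (6) is therefore optimal within $O(\Lambda^{3/2})$ among algorithms whose pull regret on the class stays below a small multiple of $LT$.

**Remark 1.** KL-S starts from $K$ plays and moves by at most one per round [4]. Its pull regret is thus at least $(K-L^*)^2/2$ for $T\ge K$. On $\mathcal G(L,\Delta)$ with $L=\lceil\sqrt K\rceil$ and $\Delta=1/(80L)$, this is of order $K^2$. From the same start, (7) gives $O(K\Lambda^5)$.

**Remark 2.** Larger steps do not remove **C2**. Define the efficiency deficit as
$$\sum_t\sum_{i\in I(t)}(\eta-\mu_i)=\mathrm{Reg}(T)-\sum_tF(L_t).$$
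On the instance of Theorem 4.4, $F(j)\le2\gamma(|j-L^*|+1)$. An algorithm whose expected deficit there is non-positive therefore has
$$\mathbb E[\mathrm{PReg}(T)]+T\gtrsim\min\{LT,\sqrt{KLT}/\gamma\}.$$
For $L\asymp\sqrt K$ and $T\asymp K/\gamma^2$, this exceeds the minimax rate by a factor $K^{1/4}$, up to logarithms. In this regime, the optimal pull regret is incompatible with meeting the efficiency target on average.

### 4.3 Proof of the Lower Bound

We need two distributions that have the same low moments and are rarely positive, yet whose positive parts differ in mean. The factor $q\asymp\log(1/p)$ below produces the factor $\log(eK/L)$ in the rate.

**Lemma 4.5.** (One-Sided Moment Matching) *Let $0<p\le1/22$ and $q=\lfloor\log(1/p)/\log22\rfloor$, and let $D\ge q$ be an integer. There are distributions $P_0,P_1$ on $[-1,1]$ with equal moments up to order $D$. Each gives mass at least $1/2$ to $\{0\}$ and at most $p$ to $(0,1]$, and*
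$$\mathbb E_{P_1}\xi_+-\mathbb E_{P_0}\xi_+\ge\frac{pq}{560D}.$$

The proof is in Section 6.1. Let $a=\lfloor L/16\rfloor$.

**Lemma 4.6.** (Indistinguishable Scales) *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $K,L,\eta$ be as in Theorem 4.1. Let $0<\gamma\le1/20$, let $n$ be an integer with $\gamma^2n\ge\log K$, and let*
$$0<\delta\le\min\{a,\ c_1\rho/(\gamma\sqrt n)\}.$$
*For every algorithm, some instance in $\mathcal M(L,\gamma)$ has $\mathbb E[\mathrm{PReg}(n)]\ge n(1+\delta)/40$. If $\delta=1$, its gap exceeds $\gamma/(4L)$.*

*Proof.* Put $\tau=\eta-\gamma\in[1/5,3/4]$ and $x=\gamma^{-1}\sum_i(\mu_i-\tau)_+$. Consider instances with at most $3a$ means above $\tau$ and at least $5a$ means at or above $\tau$. Such an instance has *type 0* if $|x-(4a-\delta/2)|\le\delta/4$, and *type 1* if $|x-(4a+\delta/2)|\le\delta/4$.

For both types, $3a<x<5a$ and $F(j)=\gamma(x-j)$ for $3a\le j\le5a$. Hence $L^*=\lceil x\rceil-1$, the margin is $\gamma$, and the instance lies in $\mathcal M(L,\gamma)$. If $\delta=1$, then $x$ is at distance at least $1/4$ from the integers, so the gap is at least $\gamma/(20a)>\gamma/(4L)$.

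The two types have $L^*$ on opposite sides of $4a-1/2$, at distance at least
$$\max\{1/2,\ \delta/4-1/2\}\ge(1+\delta)/10.$$
Suppose we have a prior on each type such that the laws of the first $n$ rounds are within total variation $1/2$. In each round, the two probabilities that $L_t$ is on the wrong side then sum to at least $1/2$, and the claim follows. It remains to construct the priors. Fix $a$ arms, called anchors, and call the others background arms.

*Case 1: $\varphi(L)\le\sqrt K$.* Give the anchors mean $\tau+\gamma(4a-\delta/2)/a$ and the background arms mean $\tau$. This instance has type 0. If its expected pull regret is at least $an$, we are done.

Otherwise, the expected number of plays is at most $6an$. The background contains at least $K/(2a)$ disjoint groups of $a$ arms, so some group receives at most $12a^2n/K$ plays in expectation. Raising its means by $\gamma\delta/a$ gives an instance of type 1. The divergence between the two laws is at most
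$$7\Big(\frac{\gamma\delta}a\Big)^2\cdot\frac{12a^2n}K\le336c_1^2\le\frac12$$
for small $c_1$. Pinsker's inequality completes this case.

*Case 2: $\varphi(L)>\sqrt K$.* Here $a\gtrsim\sqrt{K/\log K}$. Apply Lemma 4.5 with $p=a/(2K)$ and $D=\lceil4\log K\rceil$. Then
$$\beta:=(K-a)(\mathbb E_{P_1}\xi_+-\mathbb E_{P_0}\xi_+)\gtrsim\frac{\varphi(L)}{\sqrt{\log K}},\qquad M:=\frac{\gamma\delta}\beta\lesssim c_1\sqrt{\frac{\log K}n}.$$
Let $v=\tau(1-\tau)$. For small $c_1$, we have $M\le\gamma$ and $nM^2\le vD/e^2$.

Under prior $z\in\{0,1\}$, the background means are $\tau+M\xi_i$, with independent $\xi_i\sim P_z$. Under both priors, the anchors have mean $\tau+\gamma(4a-\delta/2-x_0)/a$, where
$$x_0=(M/\gamma)(K-a)\,\mathbb E_{P_0}\xi_+\le a/2.$$
All means lie in $[0.15,0.9]$.

The expectation of $x$ is $4a-\delta/2$ under prior 0 and $4a+\delta/2$ under prior 1. Its variance is at most $\delta^2a/(2\beta^2)\lesssim\delta^2\log^2(K)/a$. In expectation, at most $a/2$ of the $\xi_i$ are positive, and at least $15K/32$ are zero. By Chebyshev's inequality, with probability $1-o(1)$, at most $2a$ are positive, at least $K/4\ge4a$ are zero, and $x$ is within $\delta/4$ of its mean. So prior $z$ yields type $z$ with probability $1-o(1)$, uniformly as $K\to\infty$.

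Now reveal $n$ rewards $X_1,\dots,X_n$ of every arm, which can only increase the total variation. Relative to $\mathrm{Bernoulli}(\tau)^{\otimes n}$, a background arm has likelihood ratio $\prod_{u\le n}(1+M\xi(X_u-\tau)/v)$. The products of the variables $(X_u-\tau)/\sqrt v$ over subsets of indices are orthonormal. The squared $L^2$-distance between the two mixed likelihood ratios is therefore
$$\sum_{k>D}\binom nk\Big(\frac{M^2}v\Big)^k\big(\mathbb E_{P_1}\xi^k-\mathbb E_{P_0}\xi^k\big)^2\le4\sum_{k>D}\Big(\frac{enM^2}{vk}\Big)^k\le4e^{-D}.$$
The total variation is at most $K^{-2}$ per arm, and at most $1/K$ overall. Conditioning each prior on its type changes this by $o(1)$. □

*Proof of Theorem 4.1.* For (b), take $n=T$ and the largest allowed $\delta$ in Lemma 4.6. For (a), take $\gamma=4L\Delta$, $\delta=1$ and $n=\lfloor c_1^2\rho^2/\gamma^2\rfloor\le T$. Here $\gamma^2n\ge c_1^2K-1\ge\log K$. □

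Ties are not essential. Lowering the means by small generic amounts preserves $L^*$ and the class, and changes the expected pull regret by an arbitrarily small amount.

### 4.4 Proof of the Upper Bound

Fix a block and condition on the past. We view the lists $X_i,X_i'$ as independent infinite sequences that are revealed on demand. Let $W=\sum_i2^{k_i}$, and define the events
$$\mathcal A=\{|\hat\mu_i(m)-\mu_i|\le r(m)\text{ for all }i\text{ and }m\le T\},\qquad\mathcal B=\{W\le4K\Lambda\}.$$
Hoeffding's inequality gives $\Pr[\mathcal A^c]\le2KTe^{-\Lambda}$. Since $\mathbb E2^{k_i}=1+\kappa/2$ and $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{W/2^\kappa}\le e^{2+\kappa}\le e^\Lambda$. Hence $\Pr[\mathcal B^c]\le e^{-\Lambda}$. On $\mathcal A$, for $m\le T$,
$$\mu_i-2r(m)\le\underline\mu_i(m)\le\mu_i\le U_{i,k}(m)\le\mu_i+3\cdot2^{k/2}r(m).\tag{8}$$

Let $d_i=(w-\mu_i)_+$. The noise of $Z_i$ will be roughly proportional to $d_i$. The next lemma controls this noise over the top arms, by a bound that does not grow with $\ell$.

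**Lemma 4.7.** (Water Level) *In a completed block, $\mathcal A\cap\mathcal B$ implies $\sum_{i\le\ell}d_i^2\le49B^2$.*

*Proof.* Let $w_0$ be the level before rounding. Fix $j\le\ell$ with $\mu_j<w_0$. In each of the first $n$ steps, at least $\ell-j+1$ chosen arms have labels $i\ge j$, and every chosen arm has index at least $w_0$. By (8), such an arm has $N_i+1\le9\Lambda2^{k_i}/(w_0-\mu_j)^2$ when it is chosen. Counting these choices gives
$$n(\ell-j+1)\le\frac{9\Lambda W}{(w_0-\mu_j)^2}.$$
Thus $\sum_{j\le\ell}(w_0-\mu_j)_+^2\le36K\Lambda^2(1+\log K)/n\le36B^2$. Rounding adds at most $\sqrt K/(KT)\le B$ to the Euclidean norm. □

The following lemma is proved in Section 6.3. Write $y_i=(\mu_i-\tau)_+$ and $H(\tau)=\sum_{i\le L^*}y_i$.

**Lemma 4.8.** (Accuracy) *In a completed block with $\ell\ge L^*$, the following holds with probability $1-O((KT)^{-2})$. For all $\tau\in\Gamma\cap[0,1]$,*
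$$\sum_iZ_i\ge H(\tau)-2L^*r(n)-\varepsilon_1,\qquad\sum_iZ_i'\ge H(\tau)-\varepsilon_2.$$
*If also $\tau\ge\mu_{L^*+1}$, then*
$$\sum_iZ_i\le H(\tau)+\varepsilon_1,\qquad\sum_iZ'_i\le H(\tau)+\varepsilon_2.$$

*Proof of Theorem 4.2.* Since $H(\tau)\ge L^*(\eta-\tau)$, the conclusion of Lemma 4.8 implies that $L^*$ passes the test. By induction over the at most $T$ blocks, the following holds with probability $1-O(1/(KT))$. Every block has $\ell\ge L^*$ and satisfies $\mathcal A\cap\mathcal B$, and every completed block satisfies the conclusion of Lemma 4.8. The complementary event contributes $O(1)$ to both expected regrets, so we exclude it from now on.

*Pull regret.* Suppose that a block outputs $j>L^*$. Let $\tau$ be $\mu_{L^*+1}$ rounded up to $\Gamma$. Then $j(\eta-\tau)\ge j\gamma-1/T$, and
$$H(\tau)\le F(L^*+1)+(L^*+1)\gamma\le(L^*+1)(\gamma-\Delta).$$
Since $j$ passes the test and $1/T\le B$,
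$$(j-L^*-1)\gamma+L^*\Delta\lesssim\frac1{\sqrt n}\min\big\{j\sqrt\Lambda+\sqrt K\Lambda^{5/2},\ \varphi(\ell)+K^{5/6}\Lambda^{5/2}\big\}.\tag{9}$$

Let $n_0=C_1\Lambda/\gamma^2$, with a large absolute constant $C_1$. For $n\ge n_0$, the term containing $j\sqrt\Lambda$ contributes at most $j\gamma/2$, so the output is $O(L^*+\sqrt K\Lambda^2)$. For $n\ge2n_0$, this bound also holds for the input $\ell$. Then
$$j\sqrt\Lambda\lesssim L^*\sqrt\Lambda+\sqrt K\Lambda^{5/2},\qquad\varphi(\ell)\le\frac{\ell\log(eK/L^*)}{\sqrt{\log K}}\lesssim\varphi(L^*)+\sqrt K\Lambda^{5/2},$$
and the right-hand side of (9) is $O(\psi/\sqrt n)$.

Consequently, a completed block with $n\ge2n_0$ either outputs $L^*$ or satisfies
$$n\lesssim T_\Delta\qquad\text{and}\qquad j-L^*\lesssim1+\frac\psi{\gamma\sqrt n}.$$
The next block lasts at most $8n$ rounds. Summing over the geometric sequence of values of $n$ gives $O(T_\Delta+\psi\sqrt{T_\Delta}/\gamma)$. The blocks not covered by this sum have $n<4n_0$. They last $O(\min\{T,n_0\})$ rounds in total and cost at most $L$ per round. This proves (5). Bound (7) follows from (1) and $L\Lambda\le\psi^2$.

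*Standard regret.* By (8), the regret of a round is at most
$$\sum_{i\in I(t)}\big(U_{i,k_i}(N_i)-\mu_i\big)\le3\sum_{i\in I(t)}2^{k_i/2}r(N_i).$$
By Cauchy–Schwarz, a block with $P$ plays has regret at most $12\sqrt{\Lambda WP}\le24\Lambda\sqrt{KP}$. There are at most $\Lambda$ blocks. Cauchy–Schwarz over the blocks and Jensen's inequality give (6). □

## 5 CONCLUSION

We have determined the minimax pull regret of the static S-MAB up to logarithmic factors under the assumptions of Theorem 4.1, and up to constants in the regime of Corollary 4.3. Learning the number of plays requires no separation between the arms, and it can be polynomially cheaper than learning a good set of that size.

Some questions remain open. For $L<\sqrt K\log^2K$, our bounds differ by logarithmic factors. They are designed to be uniform over instances, and they do not give the order $\log T$ on a fixed instance as $T\to\infty$. Finally, we have not optimized the constants or the running time of S-RUCB, nor evaluated it experimentally.

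## 6 PROOFS

### 6.1 Proof of Lemma 4.5

Let $u=1/(140D)$, $\epsilon=qu/4$ and $\mathcal X=[-1,0]\cup[qu,1]$. Let the weight $\lambda$ equal $p$ on the first interval and 1 on the second.

**No good approximation.** We claim that no polynomial $Q$ of degree at most $D$ satisfies $|Q(x)-x_+|\le\epsilon\lambda(x)$ on $\mathcal X$. Suppose that one does. Let $R(x)=(Q(x)-Q(0))/x$ and $S=\max_{[-1,1]}|R|$. Then:

- $|R(x)|\le3/2$ for $qu\le|x|\le1$;
- $R(qu)\ge1/2$;
- $|R(-ju)|\le pq/2$ for $j=1,\dots,q$.

Write a complex number as $\zeta=\cos(\theta+\mathrm iy)$, with $\theta,y$ real. Bernstein's growth lemma for polynomials states that $|R(\zeta)|\le Se^{D|y|}$. If $|\mathrm{Re}\,\zeta|\le3/4$, then $|\sin\theta|\ge1/2$, and so $|y|\le2|\mathrm{Im}\,\zeta|$. Cauchy's estimate on circles of radius $q/(4D)$ now gives
$$|R^{(q)}(x)|/q!\le S(7D/q)^q\qquad\text{for }|x|\le qu.$$

Interpolate $R$ at $-u,\dots,-qu$. On $[-qu,qu]$, the remainder is at most $S(7D/q)^q(2qu)^q\le S/10$. There, the absolute values of the Lagrange basis polynomials sum to at most
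$$\sum_{j=1}^q\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{(4q)^{q-1}}{(q-1)!}\le\frac{11^q}4.$$
Using $q\le2^{q-1}$ and $p\,22^q\le1$, we obtain $|R|\le1/16+S/10$ on $[-qu,qu]$. With the first bullet, this forces $S\le3/2$. Then $R(qu)\le1/16+3/20<1/2$, a contradiction.

**Duality.** In $C(\mathcal X)$, the function $x_+/\lambda$ is thus at distance at least $\epsilon$ from the subspace $\{Q/\lambda:\deg Q\le D\}$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma'$ of total variation 1 annihilates this subspace and has $\int x_+/\lambda\,d\sigma'\ge\epsilon$.

Let $\sigma=(p/\lambda)\sigma'$. It annihilates all polynomials of degree at most $D$, and
$$|\sigma|(\mathcal X)\le1,\qquad|\sigma|((0,1])\le p,\qquad\int x_+\,d\sigma\ge p\epsilon.$$
Its positive and negative parts have the same mass, which is at most $1/2$. Adding the missing mass at 0 turns them into $P_1$ and $P_0$. □

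### 6.2 The Smoothed Estimator

**Lemma 6.1.** *Let $\Lambda\le n\le T$ and $\tau\in[0,1]$. Then*
$$(y_i-b)_+-O(e^{-s}/\Omega)\le\mathbb Eg_i\le y_i+O(e^{-s}/\Omega),\qquad\|g_i-y_i\|_2\lesssim\frac{K^{1/6}\Lambda}{\sqrt n}.$$

*Proof.* We drop the arm index. Let $g^\circ$ be given by the formula for $g$, without the exception for $J>n$. Put $z=\mu-\tau-b$, and note that $b\lesssim\sqrt{\log(K)/n}\lesssim1$.

**Variance.** Let $\alpha=\omega^2\,\mathbb E(X'_1-\tau)^2/\nu\le\omega^2/\nu$. The Poisson generating function gives
$$\mathbb E\chi=e^{\mathrm i\omega z},\qquad\mathbb E|\chi|^2=e^\alpha,\qquad\mathbb E\chi^2=e^{2\mathrm i\omega z-\alpha}.$$
Therefore
$$\mathrm{Var}(\mathrm{Re}\,\chi)=\cosh\alpha-1+(1-e^{-\alpha})\sin^2(\omega z)\le\alpha^2e^\alpha+\alpha\sin^2(\omega z).$$
For $\omega\le\Omega$, we have $e^\alpha\le K^{1/3}$. Minkowski's inequality yields
$$\sqrt{\mathrm{Var}\,g^\circ}\lesssim\frac1{\sqrt n}+\frac{K^{1/6}\Omega}\nu+\frac1{\sqrt\nu}\int_0^\Omega\min\{|z|,1/\omega\}\,d\omega\lesssim\frac{K^{1/6}\Lambda}{\sqrt n}.$$
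These bounds also justify exchanging the expectation and the integral.

**Bias.** Let $G$ be a centered Gaussian variable with variance $2s/\Omega^2$. The identity $x_+=x/2+\pi^{-1}\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ gives
$$\mathbb E(z+G)_+=\frac z2+\frac1\pi\int_0^\infty\frac{1-e^{-s\omega^2/\Omega^2}\cos\omega z}{\omega^2}\,d\omega.$$
This differs from $\mathbb Eg^\circ$ by at most $e^{-s}/(\pi\Omega)$. By Jensen's inequality, $\mathbb E(z+G)_+\ge z_+=(y-b)_+$. In the other direction,
$$\mathbb E(z+G)_+\le y+\mathbb E(G-b)_+\le y+\Omega^{-1}\mathbb Ee^{\Omega(G-b)}=y+e^{-s}/\Omega.$$
So the lemma holds for $g^\circ$.

**Truncation.** The Chernoff bound gives $\Pr[J>n]\le(e/8)^n\le e^{-\Lambda}$. Replacing $g^\circ$ by $g$ changes the mean by at most
$$\|g^\circ\|_2\,e^{-\Lambda/2}\lesssim K^{1/6}\Lambda(2KT)^{-5}\lesssim e^{-s}/\Omega.$$
It increases the $L^2$-error by at most $e^{-\Lambda/2}$. □

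### 6.3 Proof of Lemma 4.8

The water level depends on the levels $k_i$. We therefore treat $w$ as a fixed number first, and take a union bound at the end.

Condition on all the sequences $X_i$, and assume $\mathcal A$. Call $w\in\Gamma$ *admissible* if $w\le4\sqrt{K\Lambda}$ and $\sum_{i\le\ell}(w-\mu_i)_+^2\le49B^2$. Fix an admissible $w$ and a value $\tau\in\Gamma\cap[0,1]$. All $m_{i,k}$ and $Y_{i,k}$ are now deterministic, while the variables $k_i$ and $g_i$ are mutually independent. By Cauchy–Schwarz, $\sum_{i\le L^*}d_i\le7\sqrt KB$.

If $m=m_{i,k}<n$, then $\hat\mu_i(m)+2^{1+k/2}r(m)\le w$, so $2^{k/2}r(m)\le d_i$. With (8), this gives
$$0\le y_i-Y_{i,k}\le\begin{cases}2^{1-k/2}d_i&\text{if }m_{i,k}<n,\\ 2r(n)&\text{if }m_{i,k}=n.\end{cases}\tag{10}$$

**The first estimator.** Every $Z_i$ is non-negative, and $Z_i=0$ if $\mu_i\le\tau$. For both claimed inequalities, it therefore suffices to consider the arms $i\le L^*$.

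Let $\xi_i$ be the sum inside the brackets in (2). The increment $Y_{i,k}-Y_{i,k-1}$ vanishes if $m_{i,k-1}=n$. Otherwise it is at most $2^{(3-k)/2}d_i$, by (10). Hence $0\le\xi_i\le10\cdot2^{k_i/2}d_i$, and
$$\sum_{i\le L^*}\mathbb E\xi_i^2\le100(1+\kappa/2)\sum_{i\le L^*}d_i^2\lesssim\Lambda B^2.$$
The expectation telescopes: $Y_{i,0}+\mathbb E\xi_i=Y_{i,\kappa}$. By Lemma 7.1, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{i\le L^*}(Z_i-Y_{i,\kappa})\Big|\lesssim\Lambda B.$$
Also, (10) and $2^\kappa\ge K$ give
$$0\le H(\tau)-\sum_{i\le L^*}Y_{i,\kappa}\le2L^*r(n)+14B.$$
This proves both claims about $Z_i$.

**The second estimator.** Let $\mathcal R=\{i:m_{i,h}=n\}$ and $\mathcal S=\mathcal R\cup\{1,\dots,L^*\}$. For $i\notin\mathcal S$, we have $Z_i'\ge0$, with equality if $\tau\ge\mu_{L^*+1}$. So it suffices to sum over $\mathcal S$.

Let $\xi_i'$ be the term inside the brackets in (3). Then
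$$Y_{i,0}+\mathbb E\xi_i'=\mathbb EV_i,\qquad\mathbb E(\xi_i')^2=2^h\,\mathbb E(V_i-Y_{i,0})^2.$$
For $i\in\mathcal S\setminus\mathcal R$, (10) gives $|V_i-Y_{i,0}|\le2d_i$. For $i\in\mathcal R$, we have $U_{i,h}(n-1)>w$, so $d_i\le3\cdot2^{h/2}\sqrt{\Lambda/n}$ by (8). Since $2^h\asymp K^{1/3}$, Lemma 6.1 and (10) then give $\|V_i-Y_{i,0}\|_2\lesssim K^{1/6}\Lambda/\sqrt n$. Altogether,
$$\sum_{i\in\mathcal S}\mathbb E(\xi'_i)^2\lesssim K^{1/3}B^2+K^{5/3}\Lambda^2/n\lesssim(K^{1/3}B)^2.$$
By Lemma 7.1, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{i\in\mathcal S}(Z_i'-\mathbb EV_i)\Big|\lesssim K^{1/3}\Lambda B.$$

It remains to bound the bias. By (10),
$$0\le\sum_{i\in\mathcal S\setminus\mathcal R}(y_i-V_i)\le14\cdot2^{-h/2}\sqrt KB\lesssim K^{1/3}B.$$
On $\mathcal R$ we use Lemma 6.1, bounding $(y_i-b)_+$ from below by $y_i-b$ for $i\le L^*$ and by 0 otherwise. This yields
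$$H(\tau)-L^*b-O\Big(\frac{Ke^{-s}}\Omega+K^{1/3}B\Big)\le\sum_{i\in\mathcal S}\mathbb EV_i\le\sum_{i\le K}y_i+O\Big(\frac{Ke^{-s}}\Omega\Big).$$
Both $L^*b$ and $Ke^{-s}/\Omega=\ell/(e\Omega)$ are $O(\ell s/\Omega)$. For $\tau\ge\mu_{L^*+1}$, we have $\sum_{i\le K}y_i=H(\tau)$. This proves both claims about $Z'_i$.

**Union bound.** None of the constants above depends on $C_0$, so $C_0$ can be chosen to dominate them. There are $O((KT)^3)$ pairs $(w,\tau)$, and each fails with probability at most $4e^{-\Lambda}$. On $\mathcal A\cap\mathcal B$, the realized water level is admissible, by Lemma 4.7 and because no index exceeds $2^{1+\kappa/2}\sqrt\Lambda$. Adding $\Pr[\mathcal A^c]+\Pr[\mathcal B^c]$ completes the proof. □

### 6.4 Proof of Theorem 4.4

Let
$$a=\lfloor L/16\rfloor,\qquad p=\frac a{4(K-a)}\le\frac1{60},\qquad\epsilon=\min\Big\{\gamma,\ \frac1{50}\sqrt{\frac{K-a}{aT}}\Big\}.$$
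Give $a$ fixed arms the mean $\eta+3\gamma$. Each other arm is independently *raised* with probability $p$. Its mean is $\eta-2\gamma+\epsilon$ if it is raised, and $\eta-2\gamma$ otherwise. Then $F(2a)>0\ge F(4a)$, so every realization has $2a\le L^*<4a$ and lies in $\mathcal M(L,\gamma)$.

Expectations now include this prior. If $\mathbb E[\mathrm{PReg}(T)]>aT/32$, the first alternative holds for some realization. Otherwise, the expected number of plays is at most $5aT$.

For each of the $K-a$ random arms, let $n_i^1$ and $n_i^0$ be its expected number of plays given that it is raised and not raised, respectively. Then $\sum_in_i^0\le5aT/(1-p)\le6aT$. The divergence between the two conditional laws is at most $8\epsilon^2n_i^0$. Pinsker's inequality gives $n_i^1\le n_i^0+2T\epsilon\sqrt{n_i^0}$. Hence the expected number of plays of raised arms is
$$p\sum_in_i^1\le6paT+2pT\epsilon\sqrt{6aT(K-a)}\le\frac{aT}{10}+\frac{aT}{40}=\frac{aT}8.$$

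Let $N$ be the number of raised arms. Since $\mathbb EN=a/4$ and $(N-a)_+\le N(N-1)/a$, we have $\mathbb E\min\{N,a\}\ge3a/16$. The best set of size $L_t$ contains
$$\min\{N,(L_t-a)_+\}\ge\min\{N,a\}-|L_t-L^*|$$
raised arms, and at least as many of the $a$ fixed arms as $I(t)$ does. Therefore
$$\mathbb E[\mathrm{Reg}(T)]\ge\epsilon aT\Big(\frac3{16}-\frac1{32}-\frac18\Big)=\frac{\epsilon aT}{32}\gtrsim\min\{\gamma LT,\sqrt{KLT}\}.$$
Some realization attains at least this average. □

## 7 CONCENTRATION INEQUALITIES

We use the following standard facts (see, e.g., [11]).

- **Hoeffding.** The average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2mx^2}$.
- **Bernstein.** A sum of independent centered variables, each bounded by $u$ in absolute value and with total variance $V$, exceeds $\sqrt{2Vx}+2ux/3$ in absolute value with probability at most $2e^{-x}$.
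- **Divergence decomposition.** The divergence from the law of the history under $\mu$ to its law under $\mu'$ is $\sum_i\mathbb E_\mu[\text{plays of }i]\,d_{\mathrm{KL}}(\mu_i,\mu_i')$. Moreover, $d_{\mathrm{KL}}(x,y)\le(x-y)^2/(y(1-y))$.
- **Pinsker.** The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Lemma 7.1.** (Clipped Sums) *Let $\xi_i$ be independent with $\sum_i\mathbb E\xi_i^2\lesssim\Lambda u^2$. With probability at least $1-2e^{-\Lambda}$,*
$$\Big|\sum_i\big([\xi_i]_u-\mathbb E\xi_i\big)\Big|\lesssim\Lambda u.$$

*Proof.* Since $|\xi-[\xi]_u|\le\xi^2/u$, clipping changes the sum of the means by $O(\Lambda u)$. The centered clipped variables are bounded by $2u$ and have total variance $O(\Lambda u^2)$. Apply Bernstein's inequality with $x=\Lambda$. □
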